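# A SECOND MOMENT PROOF OF STONE'S THEOREM ON ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $Y$ have finite variance, let $X$ have a density on $[0,1]^J$ that is bounded away from zero and infinity, and let $f^*$ be the best additive approximation to the regression function of $Y$ on $X$. Suppose that the components of $f^*$ have Hölder smoothness $p>1/2$. Estimate them by least squares, using splines of sufficiently high degree with on the order of $n^{1/(2p+1)}$ equally spaced knots. Stone (1985) showed that these estimates and their derivatives of order less than $p$ converge at the one-dimensional rates. A short, self-contained proof is given here. All sampling errors are measured by one random seminorm, which is bounded by computing the variance of a sample mean. Stone's further assumption, that the regression function and the conditional variance are bounded, is not needed.

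*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Additive model, least squares, spline, rate of convergence.

## 1. Introduction

Let $(X,Y)$ be a random pair with $X\in[0,1]^J$ and $EY^2<\infty$, and suppose that a sum of $J$ splines, one in each coordinate, is fitted to a random sample by least squares. The target of the fit is the best additive approximation $f^*$ to the regression function, which need not itself be additive. Under the density and smoothness conditions recalled in Section 3, Theorem 1 of Stone (1985) says that the components of $f^*$ and their derivatives are estimated at the same rates as when $J=1$.

A proof must deal with three kinds of sampling error. The *design* could leave some additive spline nearly invisible at the sample points. The *residual*, which contains both the noise and the nonadditive part of the regression function, is orthogonal to the additive splines in the population but not in the sample. The *centering* of the estimated components is empirical, while that of their targets is not.

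Here these are treated as values of a single seminorm. Let $P$ and $P_n$ denote population and sample averages, and let $D(W)$ be the largest value of $|(P_n-P)(W\phi)|$ over additive splines $\phi$ of unit $L^2$ norm. The sample and population least squares fits $\hat f$ and $\bar f$ satisfy the identity

$$\|\hat f-\bar f\|=D(Y-\hat f).$$

The three kinds of error correspond to taking for $W$ a spline, the residual $Y-\bar f$, and the constant 1. One variance computation bounds $D(W)$ in all three cases, and the triangle inequality combines the bounds.

Section 2 compares this argument with earlier ones and identifies what it borrows. The theorem is stated in Section 3 and proved in Section 4, apart from two deterministic lemmas on splines, which are proved in Section 5. The proof relies on none of the works cited.

## 2. Earlier proofs

Stone's argument takes thirteen lemmas. It bounds the components of an additive function by an induction on correlations, and transfers that bound to the sample with the inequalities of Bernstein and Hoeffding. It controls the variance through an auxiliary experiment with $n^J$ cases, and it treats the additive and nonadditive parts of the bias separately. Stone (1994) and Huang (1998) extended the theory to models with interactions, by way of a uniform comparison of empirical and theoretical norms.

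Shorter routes come from the general theory of series estimation. Newey (1997) controlled the empirical Gram matrix by the second moment of its Frobenius distance from its mean. Cohen, Davenport and Leviatan (2013) and Belloni et al. (2015) used matrix concentration inequalities instead, and allowed a misspecified model. For the recovery of additive components by related estimates, see Wahl (2014) and Ferrere, Gamboa and Loubes (2026).

The simplest route to Stone's theorem that I know from this literature has five stages:

1. Take from spline theory a bound on the basis functions and an approximation theorem.
2. Show that the Gram matrix is well conditioned, and invert it.
3. Bound the effect of the noise, using the bounded conditional variance.
4. Bound the effect of the approximation residual.
5. Pass to the empirically centered components and their derivatives.

Below, the probabilistic work of stages 2–5 is done by the one inequality (4). The residual is never split into noise and bias, so no conditional variance enters. No Gram matrix is inverted, no exponential inequality is used, and no empirical version of the inequality for components is required. The facts needed in stage 1 are proved directly, without a B-spline basis.

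The contribution is this reduction. The individual devices are known:

- The calculation behind (4) is the one Cohen, Davenport and Leviatan apply to the approximation residual. Summed over a basis, it is Newey's bound, and the event (5) is the usual conditioning event in another form.
- The identity (6) is a way of writing the normal equations. Absorbing a small term into its left side is the standard treatment of quadrature error in Galerkin methods (Strang and Fix, 1973).
- Comparison with Lebesgue measure, as in Lemma 3, is also used by Ferrere, Gamboa and Loubes (2026). For additive step functions, Lemma 3(ii) corresponds to Lemma 2.1 of Jirak, Meister and Rohde (2026).
- Lemma 1 follows Stone's Lemmas 8 and 11. Lemma 2 is due to de Boor (1968), and its proof combines his induction (see also de Boor, 1978) with the repeated averaging of Schoenberg (1946).

## 3. Rates of convergence of additive splines

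Let $X$ take values in $C=[0,1]^J$, let $Y$ have mean $\mu$ and finite variance $\sigma^2$, and set $f(x)=E(Y\mid X=x)$. Write $\|\phi\|^2=E\phi^2(X)$ for a function $\phi$ on $C$. For a function $h$ on $[0,1]$, let $\|h\|_j$ be the norm of $x\mapsto h(x_j)$. Let

$$f^*(x)=\mu+\sum_{j=1}^J f_j^*(x_j)$$

minimize $\|f-f^*\|$ among functions of this form whose components are square integrable and have mean zero under the distribution of $X$.

Fix an integer $k\ge0$ and numbers $0<\beta\le1$ and $M>0$, with $p=k+\beta>1/2$. Let $\mathscr H$ consist of the $k$ times differentiable functions $h$ on $[0,1]$ such that $|h^{(k)}(t)-h^{(k)}(t')|\le M|t-t'|^\beta$ for all $t,t'$. Stone's conditions, in his numbering, are as follows.

**CONDITION 1.** $X$ has a density $g$ with $0<b\le g\le B<\infty$ on $C$.

**CONDITION 2.** The conditional mean and variance of $Y$ given $X$ are bounded.

**CONDITION 3.** Each of $f_1^*,\dots,f_J^*$ belongs to $\mathscr H$.

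Divide $[0,1]$ into $N_n$ cells of equal length, each closed on the left and open on the right, except that the last also contains 1. Fix integers $\ell\ge k$ and $\ell'<\ell$. Let $\mathscr S_n$ be the space of functions that are polynomials of degree at most $\ell$ on each cell and, when $\ell'\ge0$, have $\ell'$ continuous derivatives on $[0,1]$. Derivatives of such functions are taken cell by cell.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $\bar Y_n$ be the average of the $Y_i$. The estimate

$$\hat f_n(x)=\bar Y_n+\sum_{j=1}^J\hat f_{nj}(x_j)$$

minimizes $\sum_i(Y_i-\hat f_n(X_i))^2$ over components $\hat f_{nj}\in\mathscr S_n$ with $\sum_i\hat f_{nj}(X_{ij})=0$. If there are several solutions, any measurable choice may be made.

Set $\gamma=1/(2p+1)$ and $r_m=(p-m)/(2p+1)$. The notation $N_n\sim n^\gamma$ means that $N_n/n^\gamma$ stays between two positive constants. The notation $Z_n=O_{\rm pr}(a_n)$ means that $\limsup_n\Pr(|Z_n|>ta_n)\to0$ as $t\to\infty$.

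**THEOREM 1.** *Assume Conditions 1 and 3, and let $N_n\sim n^\gamma$. Then the estimated components are unique with probability tending to one, and for $1\le j\le J$ and $0\le m\le k$,*

$$E\big(\|\hat f_{nj}^{(m)}-(f_j^*)^{(m)}\|_j^2\,\big|\,X_1,\dots,X_n\big)=O_{\rm pr}(n^{-2r_m}).\tag{1}$$

This is Stone's Theorem 1 with Condition 2 removed. Since $E(\bar Y_n-\mu)^2=\sigma^2/n$, the case $m=0$ and Markov's inequality also give his rate for the whole function.

**COROLLARY 1.** *Under the assumptions of Theorem 1,*

$$E\big(\|\hat f_n-f^*\|^2\,\big|\,X_1,\dots,X_n\big)=O_{\rm pr}(n^{-2r_0}).$$

For the optimality of these rates, see Stone (1982).

## 4. Proof of Theorem 1

Conditions 1 and 3 are in force from now on, and the subscript $n$ is dropped from $N_n$, $\mathscr S_n$, $\hat f_n$ and $\hat f_{nj}$. The letter $c$ stands for positive constants, not always the same, that depend only on $J,\ell,b$ and $B$.

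Let $\|\cdot\|_\infty$ be the supremum norm and $\|\cdot\|_2$ the Lebesgue $L^2$ norm on $[0,1]$. The marginal densities of $X$ lie between $b$ and $B$, so

$$b\|h\|_2^2\le\|h\|_j^2\le B\|h\|_2^2.\tag{2}$$

The proofs of the first two lemmas are deferred to Section 5.

**LEMMA 1.** *If $s\in\mathscr S$, $h\in\mathscr H$ and $0\le m\le k$, then*

$$\|s\|_\infty^2\le cN\|s\|_2^2\qquad\text{and}\qquad\|s^{(m)}-h^{(m)}\|_2\le cN^m\big(\|s-h\|_2+MN^{-p}\big).$$

**LEMMA 2.** *Every $h\in\mathscr H$ is within $cMN^{-p}$ of some $s\in\mathscr S$ in the supremum norm.*

A function $h_j$ of the $j$th coordinate will also be regarded as a function on $C$. Its standard deviation under the distribution of $X$ is written $\mathrm{SD}(h_j)$. Let $G$ be the finite-dimensional space of sums $\sum_j s_j(x_j)$ with $s_j\in\mathscr S$; it contains the constants. Set $\kappa=(B/b)^{1/2}$.

**LEMMA 3.** (i) *If $\phi=a+\sum_j h_j(x_j)$, where $a$ is constant and each $h_j$ is square integrable, then $\mathrm{SD}(h_j)\le\kappa\|\phi\|$ for each $j$.*

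(ii) *There is a number $K\le cN$ such that $\|\phi\|_\infty^2\le K\|\phi\|^2$ for all $\phi\in G$.*

**PROOF.** Moving constants from the $h_j$ into $a$ changes neither $\phi$ nor $\mathrm{SD}(h_j)$, so we may suppose that $\int_0^1h_j=0$. The terms of $\phi$ are then orthogonal under Lebesgue measure on $C$, and hence

$$a^2+\sum_j\|h_j\|_2^2=\int_C\phi^2\,dx\le b^{-1}\|\phi\|^2.$$

This gives (i), because $\mathrm{SD}(h_j)^2\le B\|h_j\|_2^2$ by (2). It also gives (ii): when each $h_j\in\mathscr S$, Schwarz's inequality and Lemma 1 show that $\|\phi\|_\infty^2\le(J+1)(a^2+cN\sum_j\|h_j\|_2^2)$. ∎

For a function $W(x,y)$, write $PW=EW(X,Y)$ and $P_nW=n^{-1}\sum_iW(X_i,Y_i)$. The function $(x,y)\mapsto y$ is denoted by $Y$. If $W$ depends on the sample, $P$ is applied with the sample held fixed. When $PW^2<\infty$, set

$$D(W)=\sup\big\{|(P_n-P)(W\phi)|:\ \phi\in G,\ \|\phi\|\le1\big\}.\tag{3}$$

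For every sample, $D$ is a seminorm. The next lemma is the only place where independence is used.

**LEMMA 4.** *For each nonrandom $W$ with $PW^2<\infty$,*

$$E\,D(W)^2\le K\,PW^2/n.\tag{4}$$

*Consequently the event*

$$A=\{D(u)\le\tfrac12\|u\|\ \text{ for all }u\in G\},\tag{5}$$

*which is determined by $X_1,\dots,X_n$, has probability at least $1-4K^2/n$.*

**PROOF.** Let $\psi_1,\dots,\psi_d$ be an orthonormal basis of $G$. For fixed $x$, apply Lemma 3(ii) to the function $\sum_\nu\psi_\nu(x)\psi_\nu(\cdot)$ at the point $x$. This gives $\sum_\nu\psi_\nu^2(x)\le K$, and integration gives $d\le K$. Now $D(W)^2=\sum_\nu[(P_n-P)(W\psi_\nu)]^2$, so

$$E\,D(W)^2=\frac1n\sum_\nu\mathrm{Var}(W\psi_\nu)\le\frac1nP\Big(W^2\sum_\nu\psi_\nu^2\Big)\le\frac Kn\,PW^2.$$

Set $T=\sum_\nu D(\psi_\nu)^2$. Expanding $u\in G$ in the basis and using the triangle and Schwarz inequalities, we get $D(u)\le T^{1/2}\|u\|$. By (4), $ET\le Kd/n\le K^2/n$. Thus $\Pr(A^c)\le\Pr(T>1/4)\le4K^2/n$. ∎

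**PROOF OF THEOREM 1.** Every member of $G$ is a constant plus empirically centered components, and for given components the best constant is $\bar Y_n$. So $\hat f$ minimizes $P_n(Y-\phi)^2$ over all $\phi\in G$. Let $\bar f$ minimize $P(Y-\phi)^2$ over $G$. Then $P(Y-\bar f)^2\le\sigma^2$.

By the definition of $f^*$, the residual $Y-f^*$ is orthogonal to the constants and to every square integrable function of one coordinate. Therefore $\|f^*-\mu\|\le\sigma$, and $\bar f$ is also the projection of $f^*$ onto $G$. Lemma 2, applied to each $f_j^*$, now gives $\|\bar f-f^*\|\le cMN^{-p}$.

In the next three steps the sample is any fixed point of $A$.

*The fitted function.* For $\phi\in G$, the normal equations read $P((Y-\bar f)\phi)=0$ and $P_n((Y-\hat f)\phi)=0$. Hence

$$P\big((\hat f-\bar f)\phi\big)=(P_n-P)\big((Y-\hat f)\phi\big).$$

Taking the supremum over the unit ball of $G$ and using (5), we obtain

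$$\|\hat f-\bar f\|=D(Y-\hat f)\le D(Y-\bar f)+\tfrac12\|\hat f-\bar f\|.\tag{6}$$

It follows that

$$\|\hat f-f^*\|\le2D(Y-\bar f)+cMN^{-p}.\tag{7}$$

*The components.* Set $e_j=\hat f_j-f_j^*$. We have $Pf_j^*=0=P_n\hat f_j$, and $D(1)\le\frac12$ by (5). Thus

$$|Pe_j|=|(P_n-P)\hat f_j|\le D(1)\|\hat f_j\|\le\tfrac12\|e_j\|+D(1)\|f_j^*\|.$$

Lemma 3(i), applied to $\hat f-f^*$ and to $f^*-\mu$, gives $\mathrm{SD}(e_j)\le\kappa\|\hat f-f^*\|$ and $\|f_j^*\|\le\kappa\sigma$. Since $\|e_j\|\le\mathrm{SD}(e_j)+|Pe_j|$, we conclude that

$$\|e_j\|\le2\kappa\big(\|\hat f-f^*\|+\sigma D(1)\big).\tag{8}$$

The components are moreover unique. Indeed, two fits differ by some $u\in G$ that vanishes at the sample points. Then $\|u\|^2=(P-P_n)u^2\le D(u)\|u\|\le\frac12\|u\|^2$, so $u=0$. By Lemma 3(i), corresponding components differ by constants, and the centering makes these constants zero.

*The derivatives.* Lemma 1, together with (2), (7) and (8), gives

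$$\|e_j^{(m)}\|_j\le cN^m\big(MN^{-p}+D(Y-\bar f)+\sigma D(1)\big).$$

Now square this inequality and take expectations over $A$, applying (4) with $W=Y-\bar f$ and with $W=1$. Since $K\le cN$, we have for all $n$ and $N$

$$E\big(1_A\|e_j^{(m)}\|_j^2\big)\le cN^{2m}\Big(M^2N^{-2p}+\frac{\sigma^2N}{n}\Big),\qquad\Pr(A^c)\le\frac{cN^2}{n}.\tag{9}$$

Finally, let $N\sim n^\gamma$. The first bound in (9) is then at most $c'n^{-2r_m}$, with $c'$ independent of $n$. The second tends to zero, because $p>1/2$ means $\gamma<1/2$. Let $Z_n$ be the left side of (1). As $A$ is determined by $X_1,\dots,X_n$, we have $E(1_AZ_n)\le c'n^{-2r_m}$. By Markov's inequality,

$$\Pr(Z_n>tn^{-2r_m})\le\Pr(A^c)+c'/t\qquad\text{for }t>0,$$

which proves (1). ∎

**REMARK.** Only variances of sample means were computed, so Theorem 1 remains true when the copies $(X_i,Y_i)$ are merely pairwise independent.

The restriction $p>1/2$ was used only to make $\Pr(A^c)$ tend to zero. For fully independent copies it can be lifted in the known way. The event $A$ says that the matrix $(P_n\psi_\nu\psi_{\nu'})$ is within $1/2$ of the identity in spectral norm. By Theorem 1 of Cohen, Davenport and Leviatan (2013), this fails with probability at most $2d\exp(-c_*n/K)$, where $c_*=(3\log(3/2)-1)/2$. With that bound in place of the second part of Lemma 4, the proof applies to every $p>0$.

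## 5. Proofs of Lemmas 1 and 2

**PROOF OF LEMMA 1.** If $Q$ is a polynomial of degree at most $\ell$, $I$ is an interval of length $1/N$ and $0\le m\le\ell$, then

$$\sup_I|Q^{(m)}|^2\le cN^{2m+1}\int_IQ^2.\tag{10}$$

For $I=[0,1]$ this holds because the polynomials in question form a finite-dimensional space, and the general case follows by rescaling. The case $m=0$ gives the first assertion.

On each cell, let $q$ be the Taylor polynomial of $h$ of degree $k$ at the left endpoint. Then $|h^{(k)}-q^{(k)}|\le MN^{-\beta}$. Repeated integration from that endpoint gives $|h^{(m)}-q^{(m)}|\le MN^{m-p}$ for $0\le m\le k$. Apply (10) to $s-q$ on each cell, integrate, and sum over the cells to get $\|s^{(m)}-q^{(m)}\|_2\le cN^m\|s-q\|_2$. Therefore

$$\|s^{(m)}-h^{(m)}\|_2\le cN^m\big(\|s-h\|_2+MN^{-p}\big)+MN^{m-p},$$

which gives the second assertion. ∎

**PROOF OF LEMMA 2.** Let $\mathscr S^i$ be the space of splines of degree at most $i$ on the given cells that have $i-1$ continuous derivatives; thus $\mathscr S^0$ consists of step functions, and $\mathscr S^\ell\subseteq\mathscr S$. Let $\rho_i(v)$ be the distance from a function $v$ to $\mathscr S^i$ in the supremum norm. Set $\eta=(\ell+1)/N$.

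Suppose that $|v(t)-v(t')|\le L|t-t'|^\alpha$ on $[0,1]$, where $0<\alpha\le1$. Extend $v$ by $v(t)=v(1)$ for $t>1$, and define for $t\ge0$

$$s_0(t)=v\Big(\frac{\lfloor Nt\rfloor+1}{N}\Big),\qquad s_{i+1}(t)=N\int_t^{t+1/N}s_i(z)\,dz.$$

Each averaging raises the degree and the order of smoothness by one, since $s_{i+1}$ is an indefinite integral of $N(s_i(t+1/N)-s_i(t))$. So the restriction of $s_i$ to $[0,1]$ lies in $\mathscr S^i$. Also, $s_i(t)$ is an average of values of $v$ on $[t,t+(i+1)/N]$. Hence

$$\rho_i(v)\le L\eta^\alpha\qquad\text{for }0\le i\le\ell.\tag{11}$$

Now let $v$ be continuously differentiable, let $1\le i\le\ell$, and let $s\in\mathscr S^i$. By (11) with $\alpha=1$,

$$\rho_i(v)=\rho_i(v-s)\le\eta\|v'-s'\|_\infty.$$

As $s$ ranges over $\mathscr S^i$, its derivative ranges over all of $\mathscr S^{i-1}$. Thus $\rho_i(v)\le\eta\,\rho_{i-1}(v')$. Using this $k$ times, and then (11) with $\alpha=\beta$, we obtain

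$$\rho_\ell(h)\le\eta^k\rho_{\ell-k}(h^{(k)})\le M\eta^p\le(\ell+1)^{\ell+1}MN^{-p}.\qquad∎$$
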